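# On the Additive Approximability of the Information Bottleneck

Claude

*Autonomous unpublished manuscript*

## Abstract

The information bottleneck was recently shown to be NP-hard, but only at inverse-polynomial precision. On alphabets of size $n$ its value lies between $0$ and $\ln n$, and it was left open whether hardness persists at constant additive error. We show that efficient algorithms cannot improve on the trivial error by more than a constant factor, under a standard assumption. We prove:

1. under Gap-ETH, no polynomial-time algorithm has additive error $o(\log n)$;
2. under ETH, any constant additive error requires time $n^{\tilde\Omega(\log n)}$;
3. NP-hardness of additive error $n^{-\alpha}$, for every $\alpha>0$; and
4. NP-hardness of a constant additive error for the companion privacy funnel problem.

The first three results also hold for the Lagrangian form, at every fixed rational multiplier $\beta>1$.

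## 1 Introduction

The information bottleneck of Tishby, Pereira and Bialek [TPB99] is a standard formulation of representation learning. One is given the joint distribution of an input $X$ and a label $Y$. The goal is a representation $T$ that keeps little information about $X$ and much information about $Y$.

Formally, an *encoder* is a finite-valued random variable $T$ that is conditionally independent of $Y$ given $X$. The constrained and Lagrangian forms of the problem are

$$
\mathrm{IB}(R)=\sup_{T:\ I(T;X)\le R} I(T;Y),
\qquad
\mathrm{L}(\beta)=\sup_T\ \big(\beta I(T;Y)-I(T;X)\big).
$$

The *privacy funnel* [MSFM14] treats $Y$ as a sensitive attribute and reverses both goals:

$$
\mathrm{PF}(R)=\inf_{T:\ I(T;X)\ge R} I(T;Y).
$$

The input is an explicit table of rational probabilities on $\mathcal X\times\mathcal Y$, so there is no statistical difficulty. We write $n=|\mathcal X|+|\mathcal Y|$ and measure information in nats. Since $0\le\mathrm{IB}(R)\le\ln n$, the encoder that ignores its input has additive error at most $\ln n$.

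Bruno and Vaccaro [BV26] proved that all three problems are NP-hard. Their reductions exclude additive error of order $|\mathcal X|^{-1-\alpha}$ for the bottleneck, for every $\alpha>0$, and of order $|\mathcal X|^{-2}$ for the funnel. This leaves room for an efficient algorithm that is always accurate to a hundredth of a bit. They ask whether hardness persists at error $|\mathcal X|^{-1}$, or even at constant error.

We answer this question as follows.

1. Assuming Gap-ETH, estimating $\mathrm{IB}(R)$ to within $\varepsilon\ln n$ requires time $n^{\Omega(1/(\varepsilon\log^2(1/\varepsilon)))}$. In particular, the best additive error attainable in polynomial time is $\Theta(\log n)$.
2. Assuming the Exponential Time Hypothesis (ETH), every constant error requires time $n^{\log n/(\log\log n)^{O(1)}}$. Moreover, no polynomial-time algorithm has error $\ln n/(\ln\ln n)^{C}$, for some constant $C$.
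3. Error $|\mathcal X|^{-\alpha}$ is NP-hard for every $\alpha>0$.
4. For an absolute constant $\delta>0$, it is NP-hard to distinguish $\mathrm{PF}(R)=0$ from $\mathrm{PF}(R)\ge\delta$.

Items 1–3 also hold for $\mathrm L(\beta)$ at every fixed rational $\beta>1$. For $\beta\le1$, data processing gives $\mathrm L(\beta)=0$. For the bottleneck, our constant-error result rests on ETH; we do not claim that it follows from $\mathsf P\ne\mathsf{NP}$.

### 1.1 Discussion of techniques and connections to dense subgraph problems

Let $X$ be an edge of a graph and let $Y$ be a random endpoint. Each value of $T$ induces a posterior distribution on edges. The Lagrangian rewards posteriors that spread over many edges but few vertices, and at $\beta=2+1/k$ it favors cliques of size about $k$. This is an entropic relative of the Motzkin–Straus theorem [MS65] (see also [CY24]), and the reduction of [BV26] likewise starts from Clique.

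A $k$-clique, however, beats a clique of half its size by only $O(1/k)$. Independent copies of the source add up their gaps, but a constant gap needs about $k$ copies. The table is then large enough to permit exhaustive search for the clique.

**One instance, many blocks.** We instead cut a single instance into $m$ blocks, each holding $k$ vertices of the intended solution. The input $X$ contains two vertices from each block, and all $2m$ vertices must be compatible. The label $Y$ keeps one vertex from each pair. The table has size $k^{O(m)}$, and the gap is $\Omega(m/k)$. This is a form of birthday repetition [AIM14].

**The covering challenge.** One good posterior is not enough, because the posteriors must average to the distribution of $X$. A single hidden solution typically accounts for an exponentially small part of that distribution. We need the distribution of $X$ to be a mixture of solutions, and we must write it down without knowing any solution.

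This is a zero-knowledge requirement. Feige and Kilian [FK98] used zero knowledge for a similar purpose, to pass from independent sets to colorings. We use the "MPC-in-the-head" construction of Ishai et al. [IKOS07] with the protocol of Ben-Or, Goldwasser and Wigderson [BGW88]. Our blocks ensure that $X$ opens at most two parties of any clause, so the simulation is exact.

**Arbitrary encoders.** A posterior may correlate the blocks in any way. Let $Y'$ consist of the vertices of $X$ that $Y$ discards. Up to a constant, the negated Lagrangian equals $I(Y;Y'\mid T)+H(Y\mid T)/k$. We expand the mutual information by the chain rule on both sides, in two independent random orders. The diagonal terms force each block to be nearly uniform on $k$ vertices, and the off-diagonal terms charge for conflicts between blocks. Related entropy arguments appear in the hardness of Densest $k$-Subgraph [BKRW17] and in correlation rounding [RT12].

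### 1.2 Related work

**Algorithms.** The function $\mathrm{IB}$ goes back to work on source coding with side information [WW75, AK75]. In practice it is optimized by alternating updates [TPB99] or variational bounds [AFDM17], neither of which guarantees a global optimum. The jointly Gaussian case has a spectral solution [CGTW05].

**Hardness.** Limiting the *number of values* of $T$ gives a quantization or clustering problem, for which hardness is known [CLM19, BNOP21]. Those results depend on the limit and do not apply to $\mathrm{IB}$. To our knowledge, the bounds of [BV26] are the strongest previous ones for the problems studied here. Elsewhere in learning theory, birthday repetition has given quasi-polynomial lower bounds for approximating the VC and Littlestone dimensions [MRu17].

### 1.3 Organization

Section 2 constructs the graph that underlies both reductions. Section 3 gives the reduction to the information bottleneck, and Section 4 derives the running-time lower bounds. Section 5 treats the privacy funnel.

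## 2 A graph with simulatable independent sets

A *formula* is a CNF in which each clause has one to three literals on distinct variables, and each variable occurs in at most $d$ clauses. In Gap-3SAT we are given a formula with $M$ clauses and must distinguish two cases.

- **Yes:** the formula is satisfiable.
- **No:** every assignment violates at least $\gamma_0M$ clauses.

We use the following standard statements, each for suitable constants $d$ and $\gamma_0>0$.

- Gap-3SAT is NP-hard, by the PCP theorem and the degree reduction of [PY91].
- Under ETH there is a constant $a$ such that Gap-3SAT has no algorithm running in time $2^{O(M/\ln^aM)}$. This follows from sparsification [IPZ01] and PCPs of quasilinear length [BS08, Din07].
- Gap-ETH [Din16, MRa17] asserts that, for some $\delta_0>0$, Gap-3SAT has no algorithm running in time $O(2^{\delta_0M})$. Bounding the occurrences costs only a constant factor in $M$ [PY91].

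All implicit constants below may depend on $d$ and $\gamma_0$.

**Lemma 2.1.** *There are a constant $r$ and a polynomial-time map from formulas to bounded-degree graphs $G$ with the following properties. The vertices are partitioned into cliques of size between $2$ and $O(1)$, called sites, and each clause has $r$ sites. Call a set $\Sigma$ of sites light if it contains at most two sites of each clause.*

*(a) A polynomial-time procedure $\mathrm{Sim}$, given the formula and a light set $\Sigma$, outputs an independent set with one vertex in each site of $\Sigma$. It uses $O(|\Sigma|)$ uniformly random elements of a fixed finite field. If $\Sigma$ is a single site, the output is uniform on that site.*

*(b) If the formula is satisfiable, there is a random independent set $\mathbf I$, with one vertex in every site, whose restriction to each light $\Sigma$ is distributed as $\mathrm{Sim}(\Sigma)$.*

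*(c) If every assignment violates at least $\ell$ of the $M$ clauses, then every independent set has at most $rM-\ell$ vertices.*

Part (a) holds whether or not the formula is satisfiable. The graph is the conflict graph, in the sense of [FGLSS96], of the views in a small multiparty protocol.

*Proof.* Let $r=\max\{7,2d+1\}$ and let $\mathbb F$ be a prime field with more than $r$ elements. We regard $1,\dots,r$ both as parties and as nonzero elements of $\mathbb F$. For a clause $C$, put

$$g_C(x)=\prod_{v\in C}(x_v-b_{C,v}),$$

where $b_{C,v}\in\{0,1\}$ is the value of $v$ that satisfies $C$.

**Construction.** There is a site $(C,j)$ for each clause $C$ and party $j\in[r]$. Its vertices are all possible *views*, each consisting of:

- polynomials $p_{j,v}$ of degree at most $2$, for $v\in C$, and a polynomial $q_j$ of degree at most $6$ with $q_j(0)=0$;
- field elements $\hat p_{i,v}$ and $\hat q_i$, for $i\ne j$ and $v\in C$, which are the values *received* from party $i$; and
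- a polynomial $h$ of degree at most $6$ satisfying

$$
h(0)=0,\qquad h(j)=g_C\Big(\big(\textstyle\sum_i\hat p_{i,v}\big)_{v\in C}\Big)+\sum_i\hat q_i, \tag{1}
$$

where $\hat p_{j,v}=p_{j,v}(j)$ and $\hat q_j=q_j(j)$.

Call $p_{j,v}(0)$ the $j$-th *share* of $v$. Two distinct views are adjacent in any of these cases:

- They belong to the same site.
- They belong to $(C,i)$ and $(C,j)$ with $i\ne j$, and are inconsistent. This means that their polynomials $h$ differ, or that a value $j$ received from $i$ differs from the corresponding $p_{i,v}(j)$ or $q_i(j)$, or the same with $i$ and $j$ exchanged.
- They belong to $(C,j)$ and $(C',j)$ and disagree on the $j$-th share of a common variable.

Sites have constant size and variables have bounded occurrence, so the degree is bounded.

**Proof of (a).** Let $J_C=\{j:(C,j)\in\Sigma\}$. Call the $j$-th share of $v$ *opened* if $j\in J_C$ for some clause $C$ containing $v$. The simulator draws the opened shares independently and uniformly. It then does the following, independently for each $C$ with $J_C\ne\emptyset$.

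1. It draws the polynomials of the parties in $J_C$ uniformly, subject to their constant terms. These determine the values exchanged within $J_C$.
2. It draws all values received from parties outside $J_C$ independently and uniformly.
3. It draws $h$ uniformly subject to (1) for all $j\in J_C$. These conditions prescribe $h$ at no more than three distinct points.

No two of the resulting views are adjacent. For a single site, every view is equally likely.

**Proof of (b).** Fix a satisfying assignment $x$. Independently for each $v$, draw $r$ shares uniformly subject to their sum being $x_v$. Independently for each clause, draw all $p_{i,v}$ uniformly with these constant terms, and all $q_i$ uniformly with $q_i(0)=0$. Set

$$
h=g_C\Big(\big(\textstyle\sum_ip_{i,v}\big)_{v\in C}\Big)+\sum_iq_i. \tag{2}
$$

Then $\deg h\le6$ and $h(0)=g_C(x)=0$. Give party $j$ its own polynomials, the values of the other polynomials at $j$, and $h$. These views form an independent set $\mathbf I$.

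Let $\Sigma$ be light. At most $2d<r$ shares of each variable are opened, so the opened shares are independent and uniform. Condition on all the shares. The clauses are now independent, and we compare each one with the simulator.

Step 1 is identical. A uniform polynomial of degree at most $2$ (or at most $6$) with a given constant term takes independent uniform values at any two nonzero points. This gives step 2.

For step 3, fix $i_0\notin J_C$. Condition further on all polynomials $p_{i,v}$, on all $q_i$ with $i\ne i_0$, and on the values of $q_{i_0}$ on $J_C$. Then $q_{i_0}$ is uniform on a coset of the space of polynomials of degree at most $6$ that vanish on $\{0\}\cup J_C$. By (2), so is $h$, and its coset is the one specified by (1).

Thus the conditional law of the views depends only on the opened shares, and it equals the simulator's.

**Proof of (c).** An independent set gives each share at most one value. Set the remaining shares to zero, and let $x_v$ be the sum of the shares of $v$.

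Suppose the set meets all $r$ sites of $C$. These views have a common $h$. By consistency and (1), the two sides of (2) agree at $r\ge7$ points, so they are equal. Evaluating at zero gives $g_C(x)=0$, so $x_v=b_{C,v}$ for some $v\in C$.

Replace each non-Boolean $x_v$ by $0$. The resulting assignment satisfies every such clause. Hence at least $\ell$ clauses have a site that the set misses, and the set has at most one vertex in any site. ∎

## 3 The reduction to the information bottleneck

**Theorem 3.1.** *There is a constant $c_0>0$ such that the following holds. Take a Gap-3SAT instance with $M$ clauses and an integer $b$ with $1/c_0\le b\le M$. Put*

$$k=rb,\qquad m=\lceil M/b\rceil,\qquad \beta=2+\frac1k,\qquad \Delta=\frac{c_0m}{k}.$$

*In time $k^{O(m)}$ one can construct a distribution of $(X,Y)$ on alphabets of size between $k^m$ and $k^{O(m)}$. With*

$$R=H(X)-m\ln\binom k2,\qquad V=H(Y)-m\ln k,$$

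*it satisfies:*

- ***Yes:*** *some encoder has $I(T;X)=R$ and $I(T;Y)=V$;*
- ***No:*** *every encoder has $\beta I(T;Y)-I(T;X)\le\beta V-R-\Delta$.*

We first describe the source, then analyze the two cases.

### 3.1 Construction

Add fewer than $b$ unit clauses on fresh variables, so that there are $mb\le2M$ clauses. Apply Lemma 2.1 to obtain $G$, which has $N=km$ sites. Put

$$\gamma=\frac{\gamma_0}{2r},\qquad c_0=\frac{\gamma^5}{8192}.$$

In the No case, every independent set of $G$ has at most $(1-\gamma)N$ vertices.

Divide the clauses into $m$ groups of size $b$. The $k$ sites of a group form a *block*. The source is generated as follows.

1. Independently in each block, choose a uniformly random pair of distinct sites. All sites of a clause lie in one block, so the chosen set $\Sigma$ is light.
2. Run $\mathrm{Sim}(\Sigma)$. Let $X_i$ be the unordered pair of vertices it outputs in block $i$, and let $X=(X_1,\dots,X_m)$.
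3. Using independent fair coins, let $Y_i$ be one member of $X_i$ and let $Y_i'$ be the other. The label is $Y=(Y_1,\dots,Y_m)$.

Enumerating the random choices computes the table exactly in time $k^{O(m)}$. The choice of sites alone gives $X$ and $Y$ at least $k^m$ values each, and shows that $R,V\ge0$.

For an encoder $T$, define its *cost*

$$K(T)=I(Y;Y'\mid T)+\frac1kH(Y\mid T).$$

The coins in step 3 are independent of $(X,T)$. Therefore $H(Y'\mid T)=H(Y\mid T)$ and

$$H(X\mid T)+m\ln2=H(Y,Y'\mid T)=2H(Y\mid T)-I(Y;Y'\mid T).$$

Thus $\beta H(Y\mid T)-H(X\mid T)=K(T)+m\ln2$. Substituting the definitions of $R$ and $V$ gives

$$
\beta I(T;Y)-I(T;X)=\beta V-R-\big(K(T)-K^*\big),
\qquad
K^*=m\ln\frac k{k-1}+\frac mk\ln k. \tag{3}
$$

### 3.2 Yes case

Let $T=\mathbf I$ be the random independent set of Lemma 2.1(b). Choose $\Sigma$ as in step 1, independently of $T$. Read $X$ from the restriction of $T$ to $\Sigma$, and draw $Y$ as in step 3.

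By Lemma 2.1(b), the pair $(X,Y)$ has exactly the distribution constructed above. Since $Y$ is drawn from $X$ with fresh coins, $T$ is an encoder. Given $T$, the input $X$ is uniform on $\binom k2^m$ values and $Y$ is uniform on $k^m$ values. Hence $I(T;X)=R$ and $I(T;Y)=V$.

### 3.3 No case

For nonnegative weights $z$ on the vertices of $G$, define

$$
\Psi(z)=\sum_uz_u\,(z_u-1-\ln z_u)+2\sum_{\{u,u'\}\in E(G)}z_uz_{u'},
$$

with $0\ln0=0$. Every term is nonnegative, and $\Psi$ vanishes exactly on indicator vectors of independent sets. We need a robust version of this fact.

**Lemma 3.2.** *In the No case, every $z\ge0$ satisfies*

$$\sum_uz_u\le\Big(1-\frac\gamma2\Big)N+\frac{16}{\gamma^2}\Psi(z).$$

*Proof.* Let $\eta=\gamma/2\le1/2$ and $A=\{u:|z_u-1|\le\eta\}$. If $u\notin A$ and $z_u>0$, then $z_u-1-\ln z_u\ge\eta^2/3$. The total weight outside $A$ is therefore at most $3\Psi(z)/\eta^2$.

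Each edge inside $A$ contributes at least $1/2$ to $\Psi(z)$, so there are at most $2\Psi(z)$ such edges. Deleting one endpoint of each leaves an independent set. Hence $|A|\le(1-\gamma)N+2\Psi(z)$, and the weight inside $A$ is at most

$$(1+\eta)|A|\le(1-\gamma/2)N+3\Psi(z).$$

Finally, $3+3/\eta^2\le16/\gamma^2$. ∎

The next proposition bounds the cost of an arbitrary posterior.

**Proposition 3.3.** *Assume the No case. Let $(Y,Y')$ have any distribution such that:*

*(i) $Y_i$ and $Y'_i$ lie in block $i$, and the $2m$ vertices are distinct and pairwise nonadjacent;*

*(ii) for each $i$, exchanging $Y_i$ and $Y_i'$ preserves the distribution.*

*Then*

$$I(Y;Y')+\frac1kH(Y)\ \ge\ \frac mk\,(1+\ln k+2c_0).$$

*Proof.* Fix $s,s'\in[0,1)$ and put $\rho=(1-s)(1-s')$. Form $S\subseteq[m]$ by including each index with probability $s$, and form $S'$ in the same way with probability $s'$. All these choices are independent of one another and of $(Y,Y')$. Let

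$$U=[m]\setminus(S\cup S'),\qquad Z=(S,S',Y_S,Y'_{S'}).$$

Write $\mathbb E_{s,s'}$ for expectation in this experiment, and note that $\mathbb E_{s,s'}|U|=\rho m$.

For $i\in U$, let $a_i$ be the conditional law of $Y_i$ given $Z$. Exchanging $Y_i$ and $Y_i'$ does not change $Z$. By (ii), $a_i$ is therefore also the conditional law of $Y_i'$.

Define $z_u=k\,a_i(u)$ for vertices $u$ in a block $i\in U$, and $z_u=0$ for all other vertices. Then $\sum_uz_u=k|U|$.

**Expanding the mutual information.** Draw independent uniform times $\tau_1,\dots,\tau_m,\tau'_1,\dots,\tau'_m\in[0,1]$. Put $S_i=\{l:\tau_l<\tau_i\}$ and $S'_j=\{l:\tau'_l<\tau'_j\}$. For any fixed distinct times, two applications of the chain rule give

$$I(Y;Y')=\sum_{i,j}I\big(Y_i;Y'_j\mid Y_{S_i},Y'_{S'_j}\big).$$

Given $\tau_i=s$ and $\tau_j'=s'$, the pair $(S_i,S'_j)$ is distributed as $(S,S')$ conditioned on the event $\{i\notin S,\ j\notin S'\}$. This event has probability $\rho$. Averaging over the times gives

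$$
I(Y;Y')=\int_0^1\!\!\int_0^1\frac1\rho\,\mathbb E_{s,s'}\Big[\sum_{i\notin S,\ j\notin S'}I\big(Y_i;Y_j'\mid Y_S,Y'_{S'}\big)\Big]\,ds\,ds'. \tag{4}
$$

All terms are nonnegative, and we keep only those with $i,j\in U$, including $i=j$.

Fix a value of $Z$. Let $\kappa_{ij}$ be the probability that independent samples from $a_i$ and $a_j$ are equal or adjacent. By (i), the conditional joint law of $(Y_i,Y_j')$ gives this event probability zero. By data processing, its relative entropy from the product $a_i\otimes a_j$ of its marginals is at least $-\ln(1-\kappa_{ij})\ge\kappa_{ij}$. Summing $\kappa_{ij}$ over $i,j\in U$ in (4) yields

$$
I(Y;Y')\ge\frac1{k^2}\int_0^1\!\!\int_0^1\frac1\rho\,\mathbb E_{s,s'}\Big[\sum_uz_u^2+2\sum_{\{u,u'\}\in E(G)}z_uz_{u'}\Big]\,ds\,ds'. \tag{5}
$$

**Expanding the entropy.** Conditioning cannot increase entropy, so

$$H(Y)=\sum_iH(Y_i\mid Y_{S_i})\ge\sum_iH\big(Y_i\mid Y_{S_i},Y'_{S'_i}\big).$$

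We average over the times as before, now with $j=i$. Since

$$\sum_{i\in U}H(a_i)=|U|(1+\ln k)-\frac1k\sum_uz_u(1+\ln z_u)$$

and $\mathbb E_{s,s'}|U|=\rho m$, we obtain

$$
\frac1kH(Y)\ge\frac mk(1+\ln k)-\frac1{k^2}\int_0^1\!\!\int_0^1\frac1\rho\,\mathbb E_{s,s'}\Big[\sum_uz_u(1+\ln z_u)\Big]\,ds\,ds'. \tag{6}
$$

**Charging for the missing independent set.** Adding (5) and (6) gives

$$
I(Y;Y')+\frac1kH(Y)\ge\frac mk(1+\ln k)+\frac1{k^2}\int_0^1\!\!\int_0^1\frac{\mathbb E_{s,s'}\Psi(z)}\rho\,ds\,ds'.
$$

The integrand is nonnegative. If $s,s'\le\gamma/8$, then

$$\mathbb E_{s,s'}\sum_uz_u=\rho N\ge(1-\gamma/4)N,$$

and Lemma 3.2 gives $\mathbb E_{s,s'}\Psi(z)\ge\gamma^3N/64$. This square has area $\gamma^2/64$, and $\rho\le1$. The integral is therefore at least $\gamma^5N/4096=2c_0km$. ∎

### 3.4 Completing the proof

Let $T$ be any encoder in the No case. Given any value of $T$, the law of $(Y,Y')$ satisfies (i) by Lemma 2.1(a). It satisfies (ii) because the coins are independent of $(X,T)$. Averaging Proposition 3.3 over $T$ gives

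$$K(T)\ge\frac mk(1+\ln k+2c_0).$$

On the other hand, $\ln\frac k{k-1}\le\frac1k+\frac1{k^2}$ and $\frac1k\le c_0$, so

$$K^*\le\frac mk(1+\ln k+c_0).$$

Hence $K(T)-K^*\ge\Delta$, and (3) proves Theorem 3.1. ∎

## 4 Running-time lower bounds

An algorithm has *error* $E$ if its output is always within $E$ of the optimal value.

**Theorem 4.1.** *There are constants $c,C>0$ such that the following hold for estimating $\mathrm{IB}(R)$.*

1. *Under Gap-ETH, for every sufficiently small $\varepsilon>0$, no algorithm with error $\varepsilon\ln n$ runs in time $O\big(n^{c/(\varepsilon\ln^2(1/\varepsilon))}\big)$.*
2. *Under ETH, no algorithm with constant error runs in time $O\big(n^{\ln n/(\ln\ln n)^C}\big)$, and no polynomial-time algorithm has error $\ln n/(\ln\ln n)^C$.*
3. *For every $\alpha>0$, attaining error $|\mathcal X|^{-\alpha}$ is NP-hard.*

*The same statements hold for $\mathrm L(\beta_0)$ at every fixed rational $\beta_0>1$, with constants depending on $\beta_0$.*

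*Proof.* Apply Theorem 3.1. From the table, compute a rational $R'\in[R,R+\Delta/2]$ and an estimate of $V$ to within $\Delta/100$. In the Yes case, $\mathrm{IB}(R')\ge V$. In the No case,

$$\mathrm{IB}(R')\le V-\frac\Delta{2\beta}\le V-\frac\Delta6.$$

An algorithm with error at most $\Delta/20$ therefore decides Gap-3SAT. The reduction takes time $n^{O(1)}$, and

$$
\ln n=\Theta\Big(\frac{M\ln b}b\Big),\qquad
\Delta=\Theta\Big(\frac M{b^2}\Big)=\Theta\Big(\frac{\ln n}{b\ln b}\Big). \tag{7}
$$

**Choice of parameters.** We may assume that $M$ is large.

For item 1, take $b=\lfloor c_1/(\varepsilon\ln(1/\varepsilon))\rfloor$. If the constant $c_1$ is small enough, (7) gives $\varepsilon\ln n\le\Delta/20$. The reduction and the assumed algorithm together take time

$$\exp\Big(O\big((\varepsilon\ln^2(1/\varepsilon)+c)M\big)\Big).$$

For small $c$ and $\varepsilon$, this is less than $2^{\delta_0M}$.

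For item 2, take $C=a+3$, with $a$ as in Section 2. Given a constant error $E$, let $b=\lfloor c_2\sqrt M\rfloor$, with $c_2$ small enough that $\Delta\ge20E$. Then $\ln n=\Theta(\sqrt M\ln M)$. The total time is $\exp(O(M/\ln^{C-2}M))$, contradicting ETH.

For the second part of item 2, take $b=\lceil\ln^{a+1}M\rceil$. Then $n^{O(1)}=2^{O(M/\ln^aM)}$ and $\ln\ln n=\Theta(\ln M)$. By (7), $\ln n/(\ln\ln n)^C=o(\Delta)$.

For item 3, let $m_0=\lceil2/\alpha\rceil$ and $b=\lceil M/m_0\rceil$. Then $m=m_0$, and the reduction runs in polynomial time. We have $\Delta=\Theta(1/M)$, whereas $|\mathcal X|^{-\alpha}\le k^{-2}=O(M^{-2})$.

**Every fixed multiplier.** Put

$$\lambda=\min\Big\{1,\frac{\beta_0-1}2\Big\},\qquad\theta_1=\frac{1-\lambda}{\beta_0},\qquad\theta_2=\frac{\lambda\beta}{\beta_0}.$$

Since $\beta\le3$, we have $\theta_1+\theta_2\le(1+2\lambda)/\beta_0\le1$. Using fresh randomness, define a new label $\tilde Y$. It equals $(1,X)$ with probability $\theta_1$, equals $(2,Y)$ with probability $\theta_2$, and is a blank symbol otherwise. For every channel from $X$ to $T$,

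$$I(T;\tilde Y)=\theta_1I(T;X)+\theta_2I(T;Y).$$

Consequently,

$$\beta_0I(T;\tilde Y)-I(T;X)=\lambda\big(\beta I(T;Y)-I(T;X)\big).$$

For the source $(X,\tilde Y)$, the value $\mathrm L(\beta_0)$ is thus at least $\lambda(\beta V-R)$ in the Yes case and at most $\lambda(\beta V-R-\Delta)$ in the No case. The size $n$ grows by at most a constant factor, so the same choices of $b$ apply after adjusting constants. ∎

The bounds also apply to algorithms that output the table of a near-optimal encoder, even if the encoder may exceed the rate limit by the permitted error. We can evaluate its two mutual informations, and the No case of Theorem 3.1 constrains encoders of every rate.

## 5 NP-hardness for the privacy funnel

For the privacy funnel, a constant gap needs no repetition.

**Theorem 5.1.** *There is a constant $\delta>0$ such that it is NP-hard to distinguish $\mathrm{PF}(R)=0$ from $\mathrm{PF}(R)\ge\delta$. In particular, unless $\mathsf P=\mathsf{NP}$, no polynomial-time algorithm has additive error below $\delta/2$ or any finite approximation ratio.*

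*Proof.* Apply Lemma 2.1 to a Gap-3SAT instance. The graph has $N=rM$ sites, no isolated vertices, and an edge set $E$ of size $O(M)$. Let $w_u\le1/2$ be the reciprocal of the size of the site containing $u$, so that $\sum_uw_u=N$.

Let $Y=\{u,u'\}$ be a uniformly random edge. Let $X$ equal $u$ with probability $w_u$, equal $u'$ with probability $w_{u'}$, and equal the edge $Y$ itself otherwise. Choose a rational $R\in[H(X\mid Y)-\delta,\ H(X\mid Y)]$. Every encoder satisfies

$$
I(T;X)-I(T;Y)=I(T;X\mid Y)=H(X\mid Y)-H(X\mid Y,T). \tag{8}
$$

**Yes case.** Draw $T=\mathbf I$ independently of $Y$. Let $X$ be the endpoint of $Y$ that lies in $\mathbf I$ if there is one, and let $X=Y$ otherwise. Since $\Pr[u\in\mathbf I]=w_u$, the pair $(X,Y)$ has the required law.

Given $X=u$, the edge $Y$ is uniform among the edges at $u$, whatever the value of $T$. If $X$ is an edge, it determines $Y$. So $T$ is an encoder. We have $I(T;Y)=0$ and $H(X\mid Y,T)=0$, and (8) gives $I(T;X)\ge R$.

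**No case.** Suppose an encoder has $I(T;X)\ge R$ and $I(T;Y)\le\delta$. By (8), $H(X\mid Y,T)\le2\delta$. For each value $t$ of positive probability, define

$$z_u=w_u\,\frac{\Pr[T=t\mid X=u]}{\Pr[T=t]}.$$

Then $\mathbb E_T\sum_uz_u=N$. For every edge $e$ containing $u$,

$$\Pr[X=u,\ Y=e\mid T=t]=z_u/|E|.$$

We first bound the weight above $1$. Put $\sigma_e=|E|\Pr[Y=e\mid T=t]$. For $e=\{u,u'\}$ we have $\sigma_e\ge z_u+z_{u'}$. Since every vertex lies on an edge,

$$\sum_u(z_u-1)_+\le\sum_e(\sigma_e-1)_+.$$

The right side is $|E|$ times the total variation distance between the posterior and prior laws of $Y$. By the inequalities of Pinsker and Jensen, its expectation is at most $|E|\sqrt{\delta/2}$.

For the remaining weight, draw $\theta$ uniformly from $[0,1]$ and consider the set $\{u:z_u>\theta\}$. By Lemma 2.1(c), its size is at most $N-\gamma_0M$ plus the number of edges it spans. Averaging over $\theta$ gives

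$$\sum_u\min\{z_u,1\}\le N-\gamma_0M+\sum_{\{u,u'\}\in E}\min\{z_u,z_{u'}\}.$$

Any guess of $X$ from $(Y,T)$ misses at least one endpoint of $Y$. The expectation of the last sum is therefore at most $|E|$ times the error probability of the best guess. That probability is at most $H(X\mid Y,T)\le2\delta$, because every distribution $p$ satisfies $1-\max p\le-\ln\max p\le H(p)$.

Adding the two bounds gives

$$\gamma_0M\le|E|\big(2\delta+\sqrt{\delta/2}\big).$$

Since $|E|=O(M)$, this fails for a sufficiently small constant $\delta$. ∎
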